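# THE LIMIT SET OF A DISTRIBUTED PARAMETER ESTIMATOR IN ARBITRARILY LARGE NETWORKS OF RANDOMLY PLACED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine where the decentralized Robbins-Monro algorithm converges when the convergence must be uniform in the size of the network. Heterogeneous sensors with Lipschitz mean fields and fourth moments are placed at random on the nodes, and their average field is dissipative. The steps are of order $n^{-a}$, with $2/3<a\le1$, or $1/2<a\le1$ under a one-sided bound on each sensor. The gossip satisfies a dispersion condition which requires no spectral gap. We prove that every node approaches an explicit convex set in mean square, uniformly over all such networks, and that every point of this set is approached from suitable initial values. Consequently, uniform convergence to a root holds if and only if the average field has a *convex* Lyapunov function. We also characterize the limiting distributions of the estimates across the network. Given a strongly convex Lyapunov function with a sufficient exponential decay rate, the mean square error is $O(n^{-a/2})$ on every such network, and this order is sharp.

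## 1. INTRODUCTION

In the decentralized Robbins-Monro algorithm, each node alternates a stochastic approximation step with an averaging of its estimate with those of its neighbours. The analysis of [13] relies on convexity. Bianchi, Fort, Hachem and Jakubowicz [5] replace convexity by a general Lyapunov function and remove the projection step; proofs appear in [4]. They conclude that the decentralized and centralized Maximum Likelihood (ML) estimators have the same limit points.

This conclusion concerns a fixed number $N$ of nodes, and rests on a consensus of the whole network. The standard quantitative bounds for heterogeneous data [8, 12] contain the square of the step size divided by the square of the spectral gap. On a ring, with steps $1/n$, they say nothing before about $N^2$ iterations. A large sensor network may never reach this regime. We therefore ask what remains of the theorem of [5] uniformly in $N$.

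We answer this question for sensors placed at random, as they are in the simulations of [5]. The set of roots must be replaced by a convex set $\mathcal K$ which depends only on the mean field (Theorems 1 and 2). This set reduces to a point exactly when there is a convex Lyapunov function with a unique minimizer. Thus convexity, which [5] removed, is necessary and sufficient for uniform convergence from arbitrary bounded initial values. It is needed only for the Lyapunov function of the *average* field: a single sensor may have a nonconvex loss and may be unable to identify the parameter. Theorem 3 describes all the ways in which the estimates can be distributed over $\mathcal K$. Theorem 4 gives a sharp rate.

The closest earlier work is [16], which obtains bounds without the spectral gap for strongly convex local losses. It was observed in [11] that a random partition of the data weakens the effect of the topology. Size-independent results for the plain averaging of i.i.d. values are proved in [3, 6]. Convex Lyapunov functions are a classical *sufficient* condition for the stability of reaction-diffusion systems [14]. To our knowledge, the exact limit set, the necessity of convexity and the limiting distributions are new. Our proofs use the duality between averaging and random walks (see [1]), and the variance computation for random walks in random scenery [7].

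Section 2 describes the model, and Section 3 states the results. Section 4 applies them to ML estimation. Section 5 contains the proofs.

## 2. ALGORITHM DESCRIPTION AND ASSUMPTIONS

### 2.1. Algorithm

There are $N$ sensors and $N$ nodes. Node $i$ hosts sensor $\sigma(i)$, where $\sigma$ is a permutation. Sensor $s$ observes $X_{n,s}$ at time $n$. The estimates $\theta_{n,i}\in\mathbb R^d$ evolve as follows.

`[Local step]`
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nH_{\sigma(i)}(\theta_{n-1,i};X_{n,\sigma(i)}).$$

`[Gossip step]`
$$\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}.$$

We put
$$g_s(\theta):=\mathbb EH_s(\theta;X_{1,s}),\qquad h:=\frac1N\sum_sg_s .$$
The function $h$ is the *mean field*.

### 2.2. Model Assumptions

Let $P_n:=\mathbb EW_n$ and $P_{n,l}:=P_nP_{n-1}\cdots P_{n-l+1}$, with $P_{n,0}:=I$. Define
$$\Gamma(m):=\sup\Big|\sum_{l=0}^{j-1}\Big(P_{n,l}(x,y)-\frac1N\Big)\Big|,$$
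where the supremum is over all nodes $x,y$, all $n$, and $0\le j\le\min(m,n+1)$. Fix a constant $L\ge1$.

**A1** a) The $W_n$ are independent row-stochastic matrices, and each $P_n$ is doubly stochastic.
b) $\Gamma(m)\le L\sqrt m$ for all $m$.
c) The permutation $\sigma$ is uniform. The vectors $X_n=(X_{n,s})_s$ are i.i.d. in time. The three objects $\sigma$, $(W_n)$ and $(X_n)$ are independent.

Observations may be arbitrarily correlated across sensors, but their law does not depend on the iterates. Some condition on the placement is unavoidable: if two kinds of sensors fill the two halves of a ring, the middle of each half sees only one kind during about $N/4$ iterations.

The dispersion condition **A1**b) involves only the first moments of the gossip matrices. It follows from connectivity.

**Proposition 1** *Assume that $P_n=P$ is doubly stochastic, and that $\sum_{i\in S,\,j\notin S}P(i,j)\ge\eta>0$ for every nonempty proper set $S$ of nodes. Then $\Gamma(m)\le C_\eta\min(\sqrt m,N)$, where $C_\eta$ depends only on $\eta$.*

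## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

Let $\mathsf d(\theta,A)$ be the Euclidean distance from $\theta$ to $A$, let $J$ be the $N\times N$ matrix with entries $1/N$, and let $t_n:=\gamma_1+\dots+\gamma_n$.

A nonempty compact convex set $K\subset\mathbb R^d$ is called *self-sustaining* if, for every $p\in\mathbb R^d$, some maximizer $x$ of $p^Tx$ over $K$ satisfies $p^Th(x)\ge0$. In words, each supporting hyperplane touches $K$ at a point where $h$ does not point strictly inwards.

### 3.2. Convergence results

**A2** a) Each $g_s$ is $L$-Lipschitz, and $(\mathbb E|H_s(\theta;X_{1,s})|^4)^{1/4}\le L(1+|\theta|)$.
b) The initial values are deterministic, with $|\theta_{0,i}|\le L$.

**A3** $\gamma_n=\gamma_1n^{-a}$ with $1/2<a\le1$. If $a\le2/3$, assume in addition that $\theta^Tg_s(\theta)\le L(1+|\theta|)$ for all $s$ and $\theta$.

The additional condition holds if $-g_s$ is the gradient of a convex loss, or if $|g_s|\le L$.

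**A4** $\theta^Th(\theta)\le L-|\theta|^2/L$ for all $\theta$.

Fix $h$, $L$ and the step sizes. A *network* is any choice of $N$, sensors, gossip laws and initial values which has mean field $h$ and satisfies the assumptions. We write $\operatorname{Sup}$ for the supremum over all networks and all their nodes $i$.

**Proposition 2** *Assume* **A2** *and* **A4**.

a) *There is a largest self-sustaining set $\mathcal K$. It contains the roots of $h$.*

b) *There is a convex function $V\ge0$, with Lipschitz gradient and at least quadratic growth, such that $\{V=0\}=\mathcal K$ and $\nabla V^Th\le-V/(4L)$.*

c) *If $V$ is any differentiable convex function such that $\nabla V^Th<0$ outside $\operatorname{argmin}V$, then $\mathcal K\subset\operatorname{argmin}V$.*

**Theorem 1** *Under* **A1**–**A4**,
$$\lim_{n\to\infty}\operatorname{Sup}\ \mathbb E\,\mathsf d(\theta_{n,i},\mathcal K)^2=0 .$$

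For the converse statements, fix any sensor with mean field $h$ which satisfies **A2**a). A *homogeneous network* consists of independent copies of this sensor, with initial values in $\mathcal K$. We take $L$ large enough that $L\ge C_{1/4}$, $L\ge2$, and $\mathcal K$ lies in the ball of radius $L$.

**Theorem 2** *Assume* **A2**–**A4**. *Let $x\in\mathcal K$, $n\ge1$ and $\varepsilon>0$. There is a homogeneous network with a node $o$ such that $\mathbb E|\theta_{n,o}-x|^2\le\varepsilon$. Its gossip matrix $W$ is deterministic, constant in time and symmetric, and $\|W-J\|\le\varepsilon$.*

Theorems 1 and 2 and Proposition 2 give the following criterion.

**Corollary** *Under* **A1**–**A4**, *with $L$ as above, the following are equivalent.*

i) $\operatorname{Sup}\mathbb E|\theta_{n,i}-\theta^\star|^2\to0$.

ii) $\mathcal K=\{\theta^\star\}$.

iii) *There is a differentiable convex function $V$, minimal at $\theta^\star$, with $\nabla V(\theta)^Th(\theta)<0$ for all $\theta\ne\theta^\star$.*

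Thus no spectral gap is needed when iii) holds. When iii) fails, even an almost perfect gap does not give uniform convergence at every node.

Theorem 2 concerns one node. To describe the whole population, put
$$\mu_n:=\frac1{t_n}\sum_{j=1}^n\gamma_j\,\frac1N\sum_{i}\operatorname{Law}(\theta_{j-1,i}).$$
Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathcal K$ such that
$$\int\nabla\varphi^Th\,d\mu\ge0\tag{1}$$
for every convex function $\varphi$ whose gradient is bounded and Lipschitz.

**Theorem 3** *Assume* **A1**–**A4**, *and let the network depend on $n$. Every weak limit point of $(\mu_n)$ belongs to $\mathcal M$. Conversely, let $\mu\in\mathcal M$ and $n\ge1$. There are homogeneous networks, with deterministic time-varying gossip matrices, for which $N^{-1}\sum_i\operatorname{Law}(\theta_{j,i})$ is arbitrarily close to $\mu$ at all times $j\le n$.*

For centralized stochastic approximation, the limiting occupation measures are invariant under the flow of $h$ [2]. This means that (1) is an equality for all smooth $\varphi$. In a large network, exactly the convex inequalities survive.

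**Theorem 4** *Assume* **A1**–**A3** *and $h(\theta^\star)=0$. Let $V$ be strongly convex with Lipschitz gradient, with $\min V=V(\theta^\star)=0$ and $\nabla V^Th\le-\lambda V$ for some $\lambda>0$. If $a=1$, assume that $\lambda\gamma_1>1$. Then, for every network, node and time,*
$$\mathbb E|\theta_{n,i}-\theta^\star|^2\le C\gamma_n\big(1+\Gamma(1/\gamma_n)\big)\le C'\sqrt{\gamma_n}.$$
*The constants depend only on $d,L,a,\gamma_1,\lambda$ and $V$. The order $\sqrt{\gamma_n}$ is attained on large rings.*

## 4. APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION

Take $H_s=\nabla_\theta\log f_s$, as in [5]. Under the usual regularity conditions, $h=-\nabla\mathcal D$, where $\mathcal D$ is the Kullback-Leibler divergence divided by $N$.

Assume **A1**–**A2** and $(\theta-\theta^\star)^T\nabla\mathcal D(\theta)\ge\alpha|\theta-\theta^\star|^2$. Choose $\gamma_n=\gamma_1/n$ with $2\alpha\gamma_1>1$. Theorem 4 applies with $V=|\theta-\theta^\star|^2$, and the mean square error of every node is $O(n^{-1/2})$ uniformly in $N$.

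The rate improves with the geometry. For lazy nearest-neighbour averaging on a $D$-dimensional torus, the standard bound $|P^l(x,y)-1/N|\le Cl^{-D/2}$ gives an error $O(\log n/n)$ if $D=2$, and $O(1/n)$ if $D\ge3$. These bounds are again uniform in $N$.

A unique stationary point is not enough. Let $e\in\mathbb R^2$ be a unit vector. Let $\Psi$ be the identity outside the discs of radius $1/2$ centred at $\pm e$. Inside each disc, let $\Psi$ rotate the concentric circles by an angle which varies smoothly from $\pi$ near the centre to $0$ near the boundary. Consider the model $\mathcal N(\Psi(\theta),I_2)$ with true parameter $0$.

Then $\mathcal D=|\Psi|^2/2$. Since $\Psi$ is a diffeomorphism, $0$ is the only stationary point, and the estimator converges to it on each fixed network satisfying the assumptions of [4]. However, $h(\pm e)=\pm e$. Hence the segment $[-e,e]$ is self-sustaining, and $(\delta_e+\delta_{-e})/2\in\mathcal M$. By Theorem 3, for suitable networks and initial values, almost all nodes are still at distance about $1$ from the true parameter at any prescribed time.

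**Comments on the Network Model.** Proposition 1 covers pairwise gossip along i.i.d. random matchings of any connected graph, provided that each edge is used with probability at least $2\eta$. If only one edge of the whole network is used per iteration, most nodes stay isolated for order $N$ iterations, and $L$ must depend on $N$. Our converse statements choose the initial values, and use nodes of large degree. We make no converse claim for a common initial value or for bounded degrees.

## 5. PROOFS

### 5.1. Proof of Proposition 1

Since $P$ is doubly stochastic,
$$\mathcal E(f):=f^T(I-P)f=\tfrac12\sum_{i,j} P(i,j)(f_i-f_j)^2 .$$
Following [10], sort the entries as $f_{(1)}\ge\dots\ge f_{(N)}$. The cut condition gives $\mathcal E(f)\ge\eta\sum_k(f_{(k)}-f_{(k+1)})^2$. Hence
$$(f_{(1)}-f_{(k)})^2\le k\,\mathcal E(f)/\eta.\tag{2}$$

Fix a node $y$, and solve $(I-P)f=\delta_y-1/N$. Then $\mathcal E(f)\le f_{(1)}-f_{(N)}$, so $f_{(1)}-f_{(N)}\le N/\eta$ by (2). Since $\sum_{l<j}(P^l(x,y)-1/N)=(f-P^jf)(x)$, we obtain $\Gamma\le N/\eta$.

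It remains to bound this sum by $C_\eta\sqrt j$ when $N>\sqrt j$. Let $\alpha=1/(j+1)$, and now put $f=\alpha\sum_{l\ge0}(1-\alpha)^lP^l\delta_y$. This is a probability vector, and $(I-P)f=(\delta_y-f)/j$. Thus $\mathcal E(f)\le f_{(1)}/j$. Apply (2) with $k=\lceil\sqrt j\rceil$, and use $f_{(k)}\le1/k$. This gives $f_{(1)}\le2/k+k/(\eta j)$. Finally, $\sum_{l<j}P^l(x,y)\le3(j+1)f_{(1)}$ and $j/N\le\sqrt j$. ∎

### 5.2. Proof of Proposition 2

Put $f_\gamma:=\mathrm{id}+\gamma h$ and $T_\gamma K:=\operatorname{conv}f_\gamma(K)$. For compact convex $K$, let $\psi_p(\gamma):=\max_Kp^Tf_\gamma$. Then $K\subset T_\gamma K$ if and only if $\psi_p(\gamma)\ge\psi_p(0)$ for all $p$. The function $\psi_p$ is convex. Its right derivative at $0$ is the maximum of $p^Th$ over the maximizers of $p^Tx$ in $K$. Therefore:

$(*)$ The inclusion $K\subset T_\gamma K$ persists when $\gamma$ increases. It holds for all $\gamma>0$ if and only if $K$ is self-sustaining.

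a) Let $\gamma\le1/(2L^3)$, $\rho^2:=1-\gamma/(2L)$ and $R:=\sqrt6L$. Let $B$ be the closed ball of radius $R$. By **A2** and **A4**,
$$|f_\gamma(\theta)|^2\le(1-\gamma/L)|\theta|^2+3\gamma L\le\rho^2\max(|\theta|,R)^2 .$$
Hence $\mathsf d(f_\gamma(\theta),B)\le\rho\,\mathsf d(\theta,B)$, and every compact $K$ with $K\subset T_\gamma K$ lies in $B$.

The sets $K_j:=T_\gamma^jB$ decrease to a nonempty set $K^\gamma$. Since $T_\gamma$ is continuous for the Hausdorff distance, $T_\gamma K^\gamma=K^\gamma$. Moreover, $K^\gamma$ contains every compact convex $K$ with $K\subset T_\gamma K$.

By $(*)$, the sets $K^\gamma$ decrease as $\gamma\downarrow0$. Let $\mathcal K$ be their intersection. It contains every self-sustaining set, including $\{\theta\}$ for any root $\theta$. Letting $\gamma\downarrow0$ in $K^\gamma\subset T_{\gamma'}K^\gamma$ shows that $\mathcal K$ is itself self-sustaining.

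b) Let $\beta:=(1-\rho^2)/8$ and
$$V_\gamma:=\sum_{j\ge0}\beta^j\,\mathsf d(\cdot,K_j)^2 .$$
This function is convex, has a $3$-Lipschitz gradient, dominates $\mathsf d(\cdot,B)^2$, and vanishes exactly on $K^\gamma$. The map $f_\gamma$ is $2$-Lipschitz and sends $K_{j-1}$ into $K_j$. Thus
$$V_\gamma\circ f_\gamma\le(\rho^2+4\beta)V_\gamma=\Big(1-\frac{\gamma}{4L}\Big)V_\gamma .$$
By convexity, $\gamma\nabla V_\gamma^Th\le V_\gamma\circ f_\gamma-V_\gamma\le-\gamma V_\gamma/(4L)$. The function $V:=\sum_{r\ge1}2^{-r}V_{1/(2rL^3)}$ has the required properties.

c) Let $x$ maximize $V$ over $\mathcal K$, and put $p:=\nabla V(x)$. For $y\in\mathcal K$, we have $p^T(y-x)\le V(y)-V(x)\le0$. Since $\mathcal K$ is self-sustaining, some $y\in\mathcal K$ satisfies $p^T(y-x)=0$ and $p^Th(y)\ge0$. Then $V(y)=V(x)$, and $p$ is a subgradient at $y$. So $\nabla V(y)^Th(y)\ge0$, and $y$ is a minimizer of $V$. Hence $\max_{\mathcal K}V=\min V$. ∎

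### 5.3. The backward walk

From now on, constants do not depend on the network or on the node.

**Rough bounds.** Condition on $\sigma$ and $(W_n)$. By Minkowski's inequality, the largest $L^4$ norm of $1+|\theta_{n,i}|$ over the nodes grows at most by the factor $1+L\gamma_n$ at step $n$. Hence
$$\mathbb E[|\theta_{n,i}|^4\mid\sigma,(W_j)]\le Ce^{Ct_n}.\tag{3}$$

If $a>2/3$, then $t_n=o(n^{a/2})$. If $a\le2/3$, let $M_n^2:=1+\max_i\mathbb E[|\theta_{n,i}|^2\mid\sigma,(W_j)]$. Expanding the square and using **A3** gives $M_n\le(1+C\gamma_n^2)M_{n-1}+C\gamma_n$, so $M_n\le C(1+t_n)$. In both cases,
$$\mathbb E[|\theta_{n,i}|^2\mid\sigma]\le\exp\big(o(n^{a/2})\big).\tag{4}$$

**The walk.** Start from a node $Y_n$. For $j=n,n-1,\dots$, draw $Y_{j-1}$ from row $Y_j$ of $W_j$, using independent auxiliary randomness. Unconditionally, this is a Markov chain with transition matrices $P_j$. The path $(Y_j)_{k\le j\le n}$ is independent of $\sigma$ and of all estimates up to time $k$.

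Put $U_j:=\theta_{j,Y_j}$ and $\Delta_j:=\tilde\theta_{j,Y_{j-1}}-U_j$. Then
$$U_j+\Delta_j=U_{j-1}+\gamma_j\big(g_{\sigma(Y_{j-1})}(U_{j-1})+e_j\big),\tag{5}$$
where $e_j$ is the centred observation noise at node $Y_{j-1}$. There are two martingale structures.

- Given $\sigma$, $(W_j)$ and the whole walk, the $e_j$ are martingale differences. Their conditional second moments are at most $L^2(1+|U_{j-1}|)^2$.
- Given $\sigma$, $(W_j)$ and all the observations, the $\Delta_j$ are martingale differences in reversed time. Indeed, the gossip step says that $U_j$ is the conditional mean of $\tilde\theta_{j,Y_{j-1}}$ given $Y_j,\dots,Y_n$.

**Heterogeneity along the walk.** Consider a block of times $(k,n]$. Put $m:=n-k$, $\tau:=t_n-t_k$ and $\gamma:=\gamma_{k+1}$. For $k\le j\le n$, define
$$\ell_j(y):=\sum_{l=k+1}^j\gamma_l1_{\{Y_{l-1}=y\}},\qquad \bar\ell_j(y):=\ell_j(y)-\frac{t_j-t_k}N,\qquad S_j:=\sum_y\bar\ell_j(y)^2 .$$
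We have $S_j=\sum_{l,l'}\gamma_l\gamma_{l'}(1_{\{Y_{l-1}=Y_{l'-1}\}}-1/N)$. For fixed $l$, condition on $Y_{l-1}$ and sum by parts over $l'\le l$. Since the steps are monotone, this sum has expectation at most $2\gamma\Gamma(m)\gamma_l$. Hence
$$\mathbb ES_j\le4\tau\gamma\,\Gamma(m).\tag{6}$$

Let $\xi_y:=g_{\sigma(y)}-h$. These functions are $2L$-Lipschitz and sum to zero. Put
$$Z_j(\theta):=\sum_y\ell_j(y)\xi_y(\theta)=\sum_y\bar\ell_j(y)\xi_y(\theta).$$

We use a weighted form of Maurey's inequality [9].

**Lemma 1** *Suppose that exchanging $\sigma(y)$ and $\sigma(y')$ changes $\Phi(\sigma)$ by at most $c_y+c_{y'}$. Then*
$$\mathbb P(|\Phi-\mathbb E\Phi|\ge t)\le2\exp\Big(-t^2\Big/8\sum_yc_y^2\Big).$$

*Proof.* Reveal the values $\sigma(y)$ in decreasing order of $c_y$. The completions corresponding to two possible values of $\sigma(y)$ are matched by exchanging $y$ with a later position. So the martingale increment at $y$ is at most $2c_y$. Apply Azuma's inequality. ∎

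Apply the lemma with $c_y$ proportional to $|\bar\ell_j(y)|$. We obtain:

$(**)$ Given the walk, the coordinates of $Z_j(\theta)/(1+|\theta|)$ and of $(Z_j(\theta)-Z_j(0))/|\theta|$ are centred and sub-Gaussian, with variance parameter $CS_j$.

### 5.4. The main estimate

**Proposition 3** *Assume* **A1**–**A3**. *Let $\varphi$ be strongly convex with Lipschitz gradient, with $\min\varphi=\varphi(z)=0$. Suppose that $\nabla\varphi^Th\le-\lambda\varphi+b$, where $\lambda>0$.*

a) *If $b>0$, then $\limsup_n\operatorname{Sup}\mathbb E\varphi(\theta_{n,i})\le8b/\lambda$.*

b) *Suppose that $b=0$, that $h(z)=0$, and that $a<1$ or $\lambda\gamma_1>1$. Then $\mathbb E\varphi(\theta_{n,i})\le C\gamma_n(1+\Gamma(1/\gamma_n))$.*

*Proof.* By translation, which only changes $L$, assume that $z=0$. We will fix a small $\tau_0>0$ and a large exponent $p$. The constants $C$ do not depend on them, whereas $C_*$ and $c_*$ may.

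Given $n$, let $k$ be the largest integer such that $\tau=t_n-t_k\ge\tau_0$. For small $\tau_0$ and large $n$,
$$\tau\le2\tau_0,\qquad\gamma\le\min(\tau,2\gamma_n),\qquad\frac{\tau}{2\gamma_n}\le m\le\frac{\tau}{\gamma_n}.$$

Start the walk at $Y_n=x$. Write $\mathbb E_\sigma$ for the conditional expectation given $\sigma$, and $\|\cdot\|$ for the corresponding $L^2$ norm. Define
$$v_j(y):=\mathbb E_\sigma\varphi(\theta_{j,y}),\qquad \zeta^2:=\|Z_n(0)\|^2+\frac1\tau\sum_{j=k+1}^n\gamma_j\|Z_{j-1}(0)\|^2,$$
$$D:=\sup_{\gamma\le|\theta|\le e^n}\frac{|Z_n(\theta)-Z_n(0)|}{\tau|\theta|}\le2L,\qquad Q:=\mathbb E_\sigma D .$$

*Step 1: most placements are good.* Minkowski's inequality, $(**)$ and (6) give
$$(\mathbb E\zeta^{2p})^{1/p}\le C_*\gamma\Gamma(m).\tag{7}$$
We claim that, for large $n$,
$$\mathbb P(Q>\tau_0)\le2e^{-c_*\sqrt m}.\tag{8}$$

The annulus in the definition of $D$ contains a set of at most $C_*n$ points such that each $\theta$ of the annulus is within $\tau_0|\theta|/(8L)$ of one of them. By $(**)$ and (6),
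$$\mathbb EQ=\mathbb ED\le\tau_0/4+C_*(\log n\cdot\mathbb ES_n)^{1/2}\le\tau_0/2 .$$

Next, $D\le(2L/\tau)\sqrt{NS_n}$. So (6) gives $Q\le C(N/\sqrt m)^{1/2}$ for every $\sigma$. The event in (8) is therefore empty unless $N\ge c_*\sqrt m$.

In that case, apply Lemma 1 to $Q$, with $c_y=2L\,\mathbb E\ell_n(y)/\tau$. We have $\sum_yc_y=2L$ and
$$\max_yc_y\le\frac{2L\gamma}\tau\Big(\frac mN+\Gamma(m)\Big)\le\frac{C_*}{\sqrt m}.$$
Thus $\sum_yc_y^2\le C_*/\sqrt m$, which proves (8).

*Step 2: one block.* Put
$$u:=\|U_k\|,\qquad q:=\sum_{j=k+1}^n\|\Delta_j\|^2,\qquad\delta^2:=\frac1\tau\sum_{j=k+1}^n\gamma_j\|U_{j-1}-U_k\|^2 .$$
By (5),
$$U_j-U_k=B_j-\sum_{l=k+1}^j\Delta_l,\qquad B_j:=\sum_{l=k+1}^j\gamma_l\big(g_{\sigma(Y_{l-1})}(U_{l-1})+e_l\big).$$
The variable $U_n=\theta_{n,x}$ does not depend on the walk, and the $\Delta_l$ are reversed martingale differences. Strong convexity therefore gives a constant $\kappa>0$ such that
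$$v_n(x)\le\mathbb E_\sigma\varphi(U_k+B_n)-\kappa q.\tag{9}$$
The term $-\kappa q$ will pay for the variation of the estimates along the walk.

Write $g_{\sigma(y)}(\theta)=[g_{\sigma(y)}(\theta)-g_{\sigma(y)}(0)]+h(0)+\xi_y(0)$. By orthogonality of the $e_l$,
$$\|B_j\|\le L\tau(u+\delta)+\tau|h(0)|+\|Z_j(0)\|+L\sqrt{\gamma\tau}\,(1+u+\delta).$$
Let $\omega:=\tau u+\tau|h(0)|+\sqrt\gamma+\zeta$. Since $\|U_j-U_k\|\le\|B_j\|+\sqrt q$, we get $\delta\le2L\tau\delta+C\omega+\sqrt q$. For small $\tau_0$, it follows that
$$\delta\le C(\omega+\sqrt q),\qquad\|B_n\|\le C(\omega+\tau\sqrt q).\tag{10}$$

We also have
$$B_n=\tau h(U_k)+Z_n(U_k)+\sum_l\gamma_le_l+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le L\tau\delta .$$
The noise is orthogonal to $\nabla\varphi(U_k)$, and $|\nabla\varphi(\theta)|\le C|\theta|$. Hence
$$\mathbb E_\sigma\varphi(U_k+B_n)\le(1-\lambda\tau)\mathbb E_\sigma\varphi(U_k)+\tau b+C\,\mathbb E_\sigma\big[|U_k||Z_n(U_k)|\big]+C\tau u\delta+C\|B_n\|^2 .$$

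By (10) and $\tau u\le\omega$, the last two terms are at most $C\omega^2+\kappa q$ when $\tau_0$ is small. For the preceding term, use
$$|\theta||Z_n(\theta)|\le|\theta||Z_n(0)|+\tau D|\theta|^2+2L\tau(\gamma^2+e^{-2n}|\theta|^4),$$
together with (3) and $u\zeta\le\tau^2u^2+\zeta^2/\tau^2$.

Reduce $\tau_0$ so that $C\tau^2|h(0)|^2\le\tau b$, which is possible in both a) and b). Recall that $|\theta|^2\le C\varphi(\theta)$, and that the walk is independent of the estimates at time $k$. Then (9) becomes
$$v_n(x)\le\mathbb E_\sigma[F\,v_k(Y_k)]+2\tau b+C_*(\gamma+\zeta^2),\tag{11}$$
where $F:=1-\lambda\tau+C\tau^2+C\tau D$.

*Step 3: iteration.* The variables $F$ and $v_k$ both depend on $\sigma$, and we separate them by Hölder's inequality. We have $0\le F\le1+C\tau$. On $\{Q\le\tau_0\}$, we also have $\mathbb E_\sigma F\le1-\lambda\tau+C\tau^2$.

Given $\lambda'<\lambda$, choose $\tau_0$ small and $p$ large. On $\{Q\le\tau_0\}$,
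$$\mathbb E_\sigma[Fv_k(Y_k)]\le(\mathbb E_\sigma F)^{1-1/p}\big(\mathbb E_\sigma[Fv_k(Y_k)^p]\big)^{1/p}\le e^{-\lambda'\tau}\Big(\sum_yP_{n,m}(x,y)v_k(y)^p\Big)^{1/p}.$$
The weights $P_{n,m}(x,y)$ are deterministic.

On $\{Q>\tau_0\}$, bound $v_n(x)$ by (4). Since $\sqrt m\ge c_*n^{a/2}$, (8) shows that this event contributes $o(\gamma_n)$ to the $L^p$ norm of $v_n(x)$.

Put $w_n:=\max_x(\mathbb Ev_n(x)^p)^{1/p}$ and $r_n:=\gamma_n(1+\Gamma(1/\gamma_n))$. By (7) and (11), for all $n$ beyond a threshold independent of the network,
$$w_n\le e^{-\lambda'\tau}w_k+2\tau b+C_*r_n.\tag{12}$$
Before this threshold, $w_n$ is bounded by (3).

For a), take $\lambda'=\lambda/2$. Then $2\tau b\le(1-e^{-\lambda'\tau})8b/\lambda$. Thus $(w_n-8b/\lambda)_+$ is contracted by the factor $e^{-\lambda\tau_0/2}$ over each block, up to the error $C_*r_n$. This error tends to zero uniformly by **A1**b), and a) follows.

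For b), note that $r_k\le(\gamma_k/\gamma_n)r_n$. The ratio $\gamma_k/\gamma_n$ tends to $1$ if $a<1$. It equals $\exp(\tau/\gamma_1+o(1))$ if $a=1$, in which case we choose $\lambda'>1/\gamma_1$. Then (12) gives $w_n/r_n\le(1-c_*)w_k/r_k+C_*$, so $w_n/r_n$ is bounded. ∎

### 5.5. Proofs of Theorems 1 and 4

**Theorem 1.** Take $V$ from Proposition 2, and let $\varepsilon>0$. Put
$$\varphi:=V+\varepsilon|\cdot|^2-\min(V+\varepsilon|\cdot|^2).$$
The subtracted minimum lies in $[0,\varepsilon R^2]$. By **A4**, $\nabla\varphi^Th\le-\varphi/(4L)+2\varepsilon L$. Proposition 3a) gives
$$\limsup_n\operatorname{Sup}\mathbb EV(\theta_{n,i})\le(64L^2+R^2)\varepsilon .$$
So this limit is zero. Finally, $V$ is positive outside $\mathcal K$ and grows at least quadratically. Hence $\mathsf d(\cdot,\mathcal K)^2\le\varepsilon+C_\varepsilon V$ for every $\varepsilon>0$. ∎

**Theorem 4.** The upper bound is Proposition 3b), with $\varphi=V$.

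For the lower bound, take a ring with $N$ even and weights $(1/4,1/2,1/4)$. Let $d=1$, $\theta_{0,i}=0$ and $H_s(\theta)=\epsilon_s-\theta$, where half of the $\epsilon_s$ equal $1$ and half equal $-1$. Then $\theta_{n,i}=\sum_yc_y\epsilon_{\sigma(y)}$, with
$$c_y=\sum_{j\le n}\pi_jW^{n-j+1}(i,y),\qquad\pi_j=\gamma_j\prod_{l=j+1}^n(1-\gamma_l).$$
For fixed $n$, $\mathbb E\theta_{n,i}^2\to\sum_yc_y^2$ as $N\to\infty$.

The $\pi_j$ are nonnegative, except for finitely many which tend to zero as $n\to\infty$. Let $m=\lfloor\min(n/2,1/\gamma_n)\rfloor$. The last $m$ of the $\pi_j$ have a sum bounded away from zero. For $l\le m$, Chebyshev's inequality shows that $W^l(i,\cdot)$ puts mass at least $1/2$ within distance $\sqrt m$ of $i$. By the Cauchy-Schwarz inequality, $\sum_yc_y^2\ge c/\sqrt m\ge c\sqrt{\gamma_n}$ for large $n$. ∎

### 5.6. Proof of Theorem 2

Take the $M$-ary tree of depth $n$ with root $o$, where $M\ge2$. Give weight $1/(M+1)$ to each edge and to a loop at $o$. Give weight $M^{1-n}/(M+1)$ to each ordered pair of leaves, including equal ones. This defines a symmetric stochastic matrix $W$ with entries at most $1/M$.

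The adjacency matrix of the tree has norm at most $2\sqrt M$. So $W$ differs from a matrix of rank one by at most $(2\sqrt M+1)/(M+1)$ in norm. By Weyl's inequality, $\|W-J\|\to0$ as $M\to\infty$.

To check **A1**b), consider a cut, and let $S$ be a side which contains at most half of the leaves. From a node of $S$, send a unit flow down the tree, splitting it equally among children. Then send it from each leaf equally to all leaves. Each link carries at most twice its weight, and at least half of the flow leaves $S$. So Proposition 1 applies with $\eta=1/4$.

We now label the nodes by points $z(i)\in\mathcal K$, starting from $z(o)=x$. Let $i$ have depth $n-j$, with $j\ge1$. By $(*)$ and Carathéodory's theorem, $z(i)$ is a convex combination of $d+1$ points of $f_{\gamma_j}(\mathcal K)$. Rounding the coefficients to multiples of $1/M$, we label the children $i'$ of $i$ so that
$$\Big|z(i)-\frac1M\sum_{i'}f_{\gamma_j}(z(i'))\Big|\le\frac CM .$$

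Set $\theta_{0,i}:=z(i)$. Let $\epsilon_j$ be the largest $L^2$ norm of $\theta_{j,i}-z(i)$ over the nodes of depth $n-j$. By (3), the parent or the loop contributes at most $C_n/M$ to a gossip step, where $C_n$ does not depend on $M$. The noises are conditionally independent, so their weighted average has norm at most $C_n/\sqrt M$. Hence
$$\epsilon_0=0,\qquad\epsilon_j\le(1+L\gamma_j)\epsilon_{j-1}+C_n/\sqrt M .$$
Let $M\to\infty$. ∎

### 5.7. Proof of Theorem 3

**Limit points belong to $\mathcal M$.** By Theorem 1 and (3), the second moments of the estimates are uniformly bounded, and the limit points of $\mu_n$ are supported by $\mathcal K$.

Start the walk from a uniform node $Y_n$. Each $Y_j$ is then uniform, and $\mu_n=t_n^{-1}\sum_j\gamma_j\operatorname{Law}(U_{j-1})$. Let $\varphi$ be as in (1). Apply Jensen's inequality and a Taylor expansion to (5), first with $\varphi$ and then with $|\cdot|^2$. Summing over $j\le n$ gives
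$$\sum_j\gamma_j\,\mathbb E\big[(\nabla\varphi^Tg_{\sigma(Y_{j-1})})(U_{j-1})\big]\ge-C,\qquad\sum_j\mathbb E|\Delta_j|^2\le C(1+t_n).\tag{13}$$
It therefore suffices to prove that
$$\sum_j\gamma_j\,\mathbb E\big[(\nabla\varphi^T\xi_{Y_{j-1}})(U_{j-1})\big]=o(t_n).\tag{14}$$

Cut the time axis into blocks $(k,k+m]$ of a fixed length $m$. The first block and the last, incomplete one contribute at most $C_m$. In the others, replace $U_{j-1}$ by $U_k$. The function $\nabla\varphi^T\xi_y$ changes by at most $C(1+|U_k|)|U_{j-1}-U_k|$. By (5), (13) and $\sum\gamma_j^2<\infty$, the total error is at most
$$C_m\sum_j\big(\gamma_j^2+\gamma_j(\mathbb E|\Delta_j|^2)^{1/2}\big)\le C_m\sqrt{1+t_n}.$$

A block with total step $\tau$ now contributes at most $C\,\mathbb E|Z_{k+m}(U_k)|$. For $r\ge1$, the event $\{|U_k|>r\}$ accounts for at most $C\tau/r$. On its complement, use a $1/r$-net of the ball of radius $r$, together with $(**)$, (6) and $\gamma_{k+1}\le2\tau/m$. The contribution of the block is at most
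$$\tau\big(C/r+C_rm^{-1/4}\big).$$
Sum over the blocks and divide by $t_n$. Letting $n$, then $m$, then $r$ tend to infinity proves (14). Since $\nabla\varphi^Th$ is continuous with at most linear growth, (1) holds for every limit point.

**Every $\mu\in\mathcal M$ occurs.** By (1) and convexity, $\int\varphi\circ f_{\gamma_j}\,d\mu\ge\int\varphi\,d\mu$. This extends to all convex $\varphi$ by uniform approximation on compact sets.

Strassen's theorem [15] states the following. If two probability measures with finite means satisfy $\int\varphi\,d\nu\ge\int\varphi\,d\mu$ for all convex $\varphi$, then there are random variables $U\sim\mu$ and $U'\sim\nu$ with $\mathbb E[U'\mid U]=U$.

Write $\mu$ as the law of $z(\omega)$, where $\omega$ is uniform on $[0,1]$. Apply the theorem to the image $\nu$ of $\mu$ under $f_{\gamma_j}$, and disintegrate. For each $j$, we obtain a pair $(\omega,\omega')$ with uniform marginals such that
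$$\mathbb E[f_{\gamma_j}(z(\omega'))\mid\omega]=z(\omega).$$

Cut $[0,1]$ into $G$ equal intervals $I_r$. Let $z_r\in\mathcal K$ be the mean of $z$ on $I_r$, and let $z^G$ be the corresponding step function. The matrix $A_j(r,r'):=\mathbb P(\omega'\in I_{r'}\mid\omega\in I_r)$ is doubly stochastic, and
$$\frac1G\sum_r\Big|z_r-\sum_{r'}A_j(r,r')f_{\gamma_j}(z_{r'})\Big|\le(1+L\gamma_j)\|z-z^G\|_{L^1}.$$

Form $G$ groups of $M\ge n$ nodes, and start group $r$ at $z_r$. For $j\le n$, give weight $A_j(r,r')/M$ to each pair of nodes in groups $r$ and $r'$. For $j>n$, take $W_j=J$. Then $\Gamma\le1+n/M\le2$, so **A1** holds.

Let $\epsilon_j$ be the average of $\mathbb E|\theta_{j,i}-\theta_{0,i}|$ over the nodes. Double stochasticity and conditional independence of the noises give
$$\epsilon_j\le(1+L\gamma_j)\big(\epsilon_{j-1}+\|z-z^G\|_{L^1}\big)+C_n/\sqrt M .$$
Let $G$ and $M$ tend to infinity. The distribution across the network converges to $\mu$ in Wasserstein distance at every time $j\le n$. ∎
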